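# Stay2Shard: Tight storage–rotation bounds for Dynamic Self Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Free2Shard architecture, honest nodes move among $K$ shards so that the time-average honest fraction of every shard approaches the global honest fraction $\gamma$, although the adversary places its power after seeing theirs. Each move costs a download of a shard's state. We ask how many downloads are necessary.

Let an honest node store $s$ shards on average, where $1\le s\le\sqrt K$, and put $\alpha=\min(s-1,1)$. Consider the mean (continuum) model with fixed $\gamma$, small $\varepsilon$ and any horizon $T\ge 6\ln K/\varepsilon$. We prove that the optimal number of downloads per node for guaranteeing the fraction $\gamma-\varepsilon$ is
$$\Theta\!\left(\frac{\log K}{\alpha}\,\log\Big(1+\frac{\alpha}{\sqrt\varepsilon}\Big)\right).$$
This is $\Theta(\log K/\sqrt\varepsilon)$ with one stored shard and $\Theta(\log K\cdot\log(1/\varepsilon))$ with two. Further storage in this range gains only a constant factor. With high probability, the upper bound is also attained by $O(\varepsilon^{-1}\log(1/\varepsilon))$ uncoordinated honest nodes per shard. As in the Free2Shard game, the set of honest nodes is fixed and past honest fractions are observed.

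## 1 Introduction

A sharded blockchain scales because each node keeps only a small part of the ledger. It resists a concentrated attack because nodes move to the part that is under attack. These two principles conflict: a node that enters a shard must first fetch its state, and a node that moves often loses much of the benefit of sharding.

Free2Shard, by Rana, Kannan, Tse and Viswanath [1, 2], treats the movement of nodes as a repeated game. Its dynamic self allocation (DSA) policy gives each of $K$ shards a time-average honest fraction of at least $\gamma(1-\sqrt{K/T})$ after $T$ rounds, and no policy can guarantee more than $\gamma$. Moving is free in this game. The architecture controls its cost separately, by lengthening the interval between rotations.

We ask: **how many times must an honest node download a shard, and what does it gain by keeping a second one?**

Our main result answers both questions up to constant factors, for a continuum of nodes that store at most $\sqrt K$ shards on average. To come within a small $\varepsilon$ of $\gamma$, nodes that store one shard need on the order of $\log K/\sqrt\varepsilon$ downloads each, however long the system runs. A second shard replaces $1/\sqrt\varepsilon$ by $\log(1/\varepsilon)$. If only a fraction $\alpha$ of the nodes can afford a second shard, the benefit begins at $\alpha\approx\sqrt\varepsilon$.

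The policy that attains these bounds, Stay2Shard, separates what nodes store from where they mine. Nodes with two shards answer an attack at once, without downloading. To force a change in what is stored, the adversary must push through this response, and doing so leaves the shards with surplus honest throughput. The policy spends the surplus on making its storage slower to change.

Section 2 reviews earlier work and the tools we use. Section 3 states the problem, the lower bounds and the policy. Section 4 discusses consequences and limitations. The remaining proofs are in Appendix A.

## 2 Background and Motivation

**Security Model.** We use the allocation game of [1]. A fixed set of honest nodes holds power $\gamma\in(0,1)$. The adversary holds divisible power $\beta=1-\gamma$. It reallocates this power at no cost in every round, after seeing the honest allocation for that round. Honest nodes learn each shard's honest fraction at the end of the round. We add one rule: a node can mine only in a shard that it stores.

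### 2.1 Periodic rotation

The distributed policy of [1] samples a fresh shard for every node at each rotation. The authors observe that their guarantee survives when an allocation is held for many rounds. Dividing a long horizon into $O(K/\varepsilon^2)$ periods therefore gives loss $\varepsilon$ with $O(K/\varepsilon^2)$ downloads per node in the mean model. With finitely many nodes, their analysis needs on the order of $K\log K$ nodes to approach $\gamma$. We know of no earlier lower bound on downloads in this game.

### 2.2 Lazy online learning

Closest to our question is learning with few switches. Lazy algorithms for prediction with experts [3, 4], applied to the mean model over a long horizon, give $O(\log K/\varepsilon)$ downloads. Altschuler and Talwar [5] show that this order is necessary in the general experts problem. Sherman and Koren [6] obtain regret $\tilde O(T/S^2)$ with $S$ switches for strongly convex losses and an oblivious adversary. Their exponent is a precedent for our $1/\sqrt\varepsilon$. These works charge for every change of action, so spare storage plays no role in them.

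Laziness also creates a risk. An adaptive adversary can bias a random assignment that is only partly resampled. Haeupler and Paramonov [7] give general remedies that preserve loads up to logarithmic factors. We need accuracy $\varepsilon$, and obtain it from a bound that holds uniformly over all states of the policy.

### 2.3 Overview of Stay2Shard

A public *allocation engine* maintains a slow distribution $q$ and a fast correction $z$. A private *node rule* uses $q$ to decide what to store and $z$ to decide where to mine.

The engine builds on exponential weights [8]. The idea of charging a spread and using the proceeds to slow down prices comes from automated market making [9, 10]. Our first lower bound uses the gradual revelation of information of Aumann and Maschler [11]; see Neyman [12] for the variation of the martingales involved. Our second is a randomized relative of the shrinking-target attack in [1].

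### 2.4 Key Primitives

**Consistent sampling** [13, Proposition 5]. Let $E_1,\dots,E_K$ be independent rate-one exponentials. For a distribution $q$, set $I(q)=\arg\min_i E_i/q_i$. Then $I(q)$ has law $q$, and
$$\Pr[I(q)\ne I(q')]\le\|q-q'\|_1.\tag{1}$$

**Distances.** Write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. We use the standard bounds $H^2(p,q)\le\|p-q\|_1$ and $H^2(p,q)\le \mathrm{KL}(p\|q)$. For nonzero vectors, the triangle inequality gives
$$\Big\|\frac{x}{\|x\|_1}-\frac{x'}{\|x'\|_1}\Big\|_1\le\frac{2\|x-x'\|_1}{\|x\|_1}.\tag{2}$$

### 2.5 Our Contribution

The table compares policies in the mean model, for fixed $\gamma$, small $\varepsilon$ and long horizons. Its first two rows translate the cited guarantees into downloads.

| Policy | Shards stored | Downloads per node |
|---|---|---|
| Free2Shard with slow rotation [1] | $1$ | $O(K/\varepsilon^2)$ |
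| Lazy experts [3, 4] | $1$ | $O(\log K/\varepsilon)$ |
| Stay2Shard (optimal order) | $1$ | $\Theta(\log K/\sqrt\varepsilon)$ |
| Stay2Shard (optimal order) | $2\le s\le\sqrt K$ | $\Theta(\log K\cdot\log(1/\varepsilon))$ |

Theorem 1 gives the whole curve between the last two rows. Theorem 2 gives the upper bound without knowledge of the horizon, and Theorem 3 gives it for finitely many nodes.

## 3 Dynamic Self Allocation with Few Rotations

**Problem Statement.** There are $K\ge2$ shards. In round $t$, each honest node chooses a set of shards to store and mines in one of them. Let $\sigma_i(t)$ be the fraction of honest nodes that store shard $i$, and $p_i(t)\le\sigma_i(t)$ the fraction that mine there. A policy has *storage* $s$ if $\sum_i\sigma_i(t)\le s$ always. In the *mean model* the honest nodes form a continuum. For a set $S$ of shards we write $p(S)=\sum_{i\in S}p_i$, and likewise $\sigma(S)$.

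After seeing $p(t)$, the adversary chooses $\beta_i(t)\ge0$ with sum $\beta$. The honest fraction and the shortfall of shard $i$ are
$$r_i(t)=\frac{\gamma p_i(t)}{\gamma p_i(t)+\beta_i(t)},\qquad \ell_i(t)=\gamma-r_i(t)\in[-\beta,\gamma],$$
with $r_i(t)=0$ if $p_i(t)=0$. The *deficit* of shard $i$ is $X_i(T)=\sum_{t\le T}\ell_i(t)$, and $X^*(T)=\max(0,\max_iX_i(T))$.

A possibly randomized policy has *loss* $\varepsilon$ if $\mathbb E X^*(T)\le\varepsilon T$ against every adversary. For a deterministic policy, this says that every shard has time-average honest fraction at least $\gamma-\varepsilon$, which is the objective of [1].

A *download* occurs when a node stores a shard that it did not store in the previous round. Let $M(T)$ be the number of downloads in rounds $2,\dots,T$, averaged over honest nodes. Let $M^*$ be the infimum of the worst-case value of $\mathbb E M(T)$ over mean-model policies with storage $s$ and loss $\varepsilon$. Define
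$$F_\alpha(R)=\int_0^R\frac{dx}{1+\alpha x}=\frac{\ln(1+\alpha R)}{\alpha},\qquad F_0(R)=R.$$

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property. Let $K\ge2$, $1\le s\le\sqrt K$, $0<\varepsilon\le\varepsilon_0$ and $T\ge6\ln K/\varepsilon$. With $\alpha=\min(s-1,1)$,*
$$c\,F_\alpha(\varepsilon^{-1/2})\ln K\ \le\ M^*\ \le\ 1000\,F_\alpha(\varepsilon^{-1/2})\ln K.$$

**Information Theoretic Limits.** The lower bound comes from two attacks. Both apply to randomized policies and to any honest population, finite or not. The first forces many small moves.

**Proposition 1.** *Let $L\ge2$ be even and $m=\lfloor\log_2K\rfloor$. Suppose that*
$$J=\Big\lfloor\log_2\frac{\gamma\beta}{2048L^2\varepsilon}\Big\rfloor\ge1.$$
*Against any policy with loss $\varepsilon$, there is an adversary for which:*

*(a) $p$ changes in at least $JmL^2/128$ rounds in expectation;*

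*(b) $\mathbb E M(T)\ge JmL/1024$, provided $s\le1+1/(8L)$.*

The second forces fewer, larger moves, which spare storage cannot absorb.

**Proposition 2.** *Against any policy with loss $\varepsilon$ and storage $s\le\sqrt K$, there is an adversary for which*
$$\mathbb E M(T)\ge\frac{\log_2K}{30}\Big\lfloor\log_{1+10/\gamma}\frac{\beta}{10\varepsilon}\Big\rfloor.$$

Appendices A.1–A.4 prove these propositions and deduce the lower bound of Theorem 1. We turn to the upper bound.

### 3.1 Approach

The policy uses a single property of the game.

**Lemma 1.** *For every honest allocation $p$ and every adversarial response, $\sum_ip_i(\ell_i+\ell_i^2)\le0$.*

**Proof.** Sum only over shards with $p_i>0$. Then $\sum_i\gamma p_i/r_i=\sum_i(\gamma p_i+\beta_i)\le1$. Also $\ell_i^2\le\ell_i^2/r_i=\gamma^2/r_i-\gamma-\ell_i$. Multiply the last inequality by $p_i$ and sum. ∎

It helps to read $p$ as a vector of prices. The adversary can raise some deficits only by lowering others, at exchange rates set by $p$, and it also pays a quadratic fee. If prices depend only on the current deficits, a patient adversary can move them around a loop while paying very little.

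Spare storage lets the honest nodes quote a higher price while a deficit rises and a lower price while it falls. Moving the stored distribution then costs the adversary an amount proportional to the distance moved, however slowly it acts.

### 3.2 The Stay2Shard policy

Fix $\alpha\in[0,1]$ and a deficit allowance $D\ge6\ln K$. Put $\theta=\alpha/3$.

**Allocation engine.** The engine runs in epochs $j=0,1,\dots$. Epoch $j$ uses $D_j=2^jD$ and $\eta=\ln K/D_j\le1/6$. It starts with weights $a_i=1$, corrections $z_i=0$ and surplus $P=0$. Each round has three steps.

1. Output
$$q_i=\frac{a_i}{\sum_ka_k},\qquad \bar z=\sum_kq_kz_k,\qquad p_i=q_i\,\frac{1+z_i}{1+\bar z}.\tag{3}$$
2. Observe $\ell$. Let $z_i'$ be the point of $[-\theta,\theta]$ nearest to $z_i+\ell_i$, and let $y_i=z_i+\ell_i-z_i'$ be the overflow. Put $a_i'=a_ie^{\eta y_i}$ and $v=\sum_iq_i|y_i|$.
3. Replace $(a,z)$ by $(a',z')$ and add $(\theta v+v^2)/4$ to $P$. If $P\ge2D_j$, start the next epoch.

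**Node rule.** A fraction $\alpha$ of the nodes have two storage slots, and the others have one. Each slot draws its own exponentials once, and always holds the shard $I(q)$ of Section 2.4. A two-slot node also draws a uniform $U\in[0,1]$ once. When its slots hold $i$ and $k$, in that order, it mines in $i$ if
$$U\le\frac12+\frac{z_i-z_k}{2\alpha(1+\bar z)},$$
and in $k$ otherwise. We call these one-time draws the node's *seed*.

The threshold lies in $[0,1]$, because $|z_i-z_k|\le2\alpha/3$ and $1+\bar z\ge2/3$. For fixed $(q,z)$, a two-slot node mines in $i$ with probability
$$2q_i\sum_kq_k\Big(\frac12+\frac{z_i-z_k}{2\alpha(1+\bar z)}\Big)=q_i\Big(1+\frac{z_i-\bar z}{\alpha(1+\bar z)}\Big).$$
Averaging with the one-slot nodes gives exactly $p_i$ in (3). In the mean model we identify the nodes of each type with their space of seeds. Fractions then equal probabilities for every $(q,z)$, including adaptively chosen ones.

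**Theorem 2.** *In the mean model, let $\alpha\in[0,1]$ and $D\ge6\ln K$. Stay2Shard has storage $1+\alpha$. Against every adversary and for all $T$ simultaneously,*
$$X^*(T)\le D,\qquad M(T)\le1000\,F_\alpha\big(\sqrt{T/D}\big)\ln K.$$

Taking $D=\varepsilon T$ gives the upper bound of Theorem 1. We analyze the engine in a form that tolerates a small error, since Section 3.3 needs this.

**Proposition 3.** *Let $\xi\ge0$. Suppose that in every round the engine receives $\ell\in[-1,1]^K$ with*
$$\sum_ip_i\big(\ell_i+\tfrac34\ell_i^2\big)\le\xi.\tag{4}$$
*Then for all $i$ and $T$,*
$$\sum_{t\le T}\ell_i(t)\le D+2\xi T,\qquad \sum_{t<T}\|q(t+1)-q(t)\|_1\le500\,F_\alpha\big(\sqrt{T/D}\big)\ln K.$$

**Proof.** *One round.* Let $h(z)=z+z^2/2$ and
$$\Phi=\sum_ia_i\big(1+\eta h(z_i)\big),\qquad A=\sum_ia_i.$$
On $[-\theta,\theta]$ we have $|h|\le7\theta/6$. Hence $\frac{14}{15}A\le\Phi\le\frac{16}{15}A$.

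Overflow occurs only at the ends of the interval, so $z_i'y_i=\theta|y_i|$. Also $|y_i|\le|\ell_i|\le1$. Expanding both sides of $h(z_i+\ell_i)=h(z_i'+y_i)$ gives
$$h(z_i')-h(z_i)+y_i=(1+z_i)\ell_i+\tfrac12\ell_i^2-\theta|y_i|-\tfrac12y_i^2.\tag{5}$$
For $|x|\le1/6$ we have $e^x-1\le x+x^2$ and $|e^x-1|\le1.1|x|$. Therefore
$$
\begin{aligned}
\Phi'-\Phi&=\sum_ia_i\Big[(e^{\eta y_i}-1)\big(1+\eta h(z_i')\big)+\eta\big(h(z_i')-h(z_i)\big)\Big]\\
&\le\eta\sum_ia_i\Big[y_i+\tfrac16y_i^2+\tfrac14\theta|y_i|+h(z_i')-h(z_i)\Big]\\
&\le\eta\sum_ia_i\Big[(1+z_i)\big(\ell_i+\tfrac34\ell_i^2\big)-\tfrac13\big(\theta|y_i|+y_i^2\big)\Big]\\
&\le\eta A\Big[\tfrac43\xi-\tfrac13(\theta v+v^2)\Big].
\end{aligned}
$$
The third line uses (5) and $1+z_i\ge2/3$. The fourth uses (3), (4) and Jensen's inequality. Since $\ln\Phi'-\ln\Phi\le(\Phi'-\Phi)/\Phi$,
$$\ln\Phi'-\ln\Phi\le\eta\Big[2\xi-\tfrac14(\theta v+v^2)\Big].\tag{6}$$

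*Deficit.* Let $x_i$ be the sum of $\ell_i$ over the first $\tau$ rounds of epoch $j$. It equals the total overflow plus the current $z_i$. Thus
$$e^{\eta x_i}=a_ie^{\eta z_i}\le a_i(1+\eta h(z_i))\le\Phi.$$
An epoch starts with $\Phi=K$, so (6) gives $x_i\le D_j-P+2\xi\tau$. Apart from the $\xi$ terms, a completed epoch $k$ contributes at most $-D_k$, and the current epoch $j$ contributes at most $D_j$. The first claim follows from $D_j-\sum_{k<j}D_k=D$.

*Movement.* The surplus grows by at most $1/3$ per round, and $D_j>4$. Summing over the rounds of epoch $j$ up to time $T$, we get
$$\sum(\theta v+v^2)\le8D_j+\tfrac43\le9D_j.$$
Put $R_j=\sqrt{T/D_j}$ and $\mu_j=\min(9/\alpha,R_j)$, with $9/0=\infty$. The linear term gives $\sum v\le27D_j/\alpha$. The quadratic term and Cauchy–Schwarz give $\sum v\le3\sqrt{TD_j}$. So $\sum v\le3D_j\mu_j$.

By (2), a weight update moves $q$ by at most $2.2\eta v$ in $\ell_1$ distance. The updates of epoch $j$ therefore move it by at most $6.6\mu_j\ln K$ in total.

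The reset at the end of the epoch moves $q$ by at most $2$. It occurs only after at least $6D_j$ rounds, in which case $\mu_j\ge\sqrt6$ and $2\le1.4\mu_j\ln K$. Hence epoch $j$ contributes at most $8\mu_j\ln K$.

Finally, $\mu_j\le2R_j/(1+\alpha R_j/9)$ and $R_j\le3.42(R_j-R_{j+1})$. It follows that
$$\sum_{j\ge0}\mu_j\le6.84\int_0^{R_0}\frac{dx}{1+\alpha x/9}\le62\,F_\alpha(R_0),$$
which proves the second claim. ∎

**Proof of Theorem 2.** Lemma 1 gives (4) with $\xi=0$. A node has at most two slots, so by (1) the step from $q$ to $q'$ costs at most $2\|q-q'\|_1$ downloads per node. Apply Proposition 3. ∎

### 3.3 Distributed Dynamic Self Allocation

Now let there be $n$ honest nodes with independent seeds, a fraction $\alpha$ of which have two slots. The adversary may learn the seeds and steer the engine toward states on which they behave badly. Two changes deal with this.

* **Rounding.** Let $\lambda=n/K$. Nodes apply their rule to $(\tilde q,\tilde z)$, where $\tilde q_i$ is proportional to $\lceil nq_i\rceil$ and $\tilde z_i$ is $z_i$ rounded toward zero to a multiple of $1/\lambda$.
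* **Batching.** The engine uses $D=6\ln K$ and takes one step every $b=\lfloor\varepsilon T/(24\ln K)\rfloor$ rounds. Its input is the average of $\ell$ over those rounds.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $T\ge24\ln K/\varepsilon$ and*
$$n\ge\frac C\varepsilon\Big(K\ln\frac2\varepsilon+\ln\frac1\delta\Big).$$
*With probability at least $1-\delta$ over the seeds, every sequence of adversarial allocations satisfies*
$$X^*(T)\le\varepsilon T,\qquad M(T)\le C\,F_\alpha(\varepsilon^{-1/2})\ln K.$$

**Outline of Proof.** There are only $e^{O(K\ln(1+\lambda))}$ rounded states. A union bound shows that, in all of them, the realized allocation is within $O(\varepsilon)$ of the intended one in squared Hellinger distance. The quadratic term in Lemma 1 absorbs the first-order effect of this error, so (4) holds with $\xi=O(\varepsilon)$. A union bound over pairs of states controls the downloads. Appendix A.5 gives the details.

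## 4 Stay2Shard system view

**Heterogeneous resources.** A minority of larger nodes suffices. If any fixed fraction $\alpha>0$ of honest nodes store two shards, Theorem 2 keeps all deficits at most $6\ln K$ forever, with $O(\log K\cdot\log T)$ downloads per node by time $T$. The engine takes $O(K)$ arithmetic operations per round.

**Asynchronous rotation.** Take $L$ of order $\varepsilon^{-1/2}$ in Proposition 1(a). For fixed $\gamma$ and small $\varepsilon$, every policy can be forced to change its mining allocation $\Omega(\log K/\varepsilon)$ times. A design in which each change makes a constant fraction of nodes download pays this much, whatever its rotation schedule. Attaining Theorem 1 requires changes that move few nodes or use stored shards.

**Sliding windows.** Like [1], we average from the start of the run, so a shard can draw on surplus that it earned earlier. The savings depend on this.

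**Proposition 4.** *Suppose that a policy with storage $s\le\sqrt K$ always keeps the sum of $\ell_i$ at most $D>0$, for every shard $i$ and every interval of rounds. Then some adversary forces*
$$\mathbb E M(T)\ge\frac{\log_2K}{30}\Big\lfloor\frac{\gamma\beta T}{20D}\Big\rfloor.$$

The proof is in Appendix A.3.

**Scope.** We count the downloads caused by the mining allocation. The state commitment and data availability engines of [1] have their own requirements, which we do not analyze. We have not optimized constants, and we leave open the optimal order when $s>\sqrt K$.

## References

1. R. Rana, S. Kannan, D. Tse, P. Viswanath. Free2Shard: Adaptive-adversary-resistant sharding via Dynamic Self Allocation. arXiv:2005.09610, 2020.
2. R. Rana, S. Kannan, D. Tse, P. Viswanath. Free2Shard: Adversary-resistant distributed resource allocation for blockchains. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.
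3. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
4. S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
5. J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
6. U. Sherman, T. Koren. Lazy OCO: Online convex optimization on a switching budget. *COLT*, 2021.
7. B. Haeupler, A. Paramonov. Maintaining random assignments under adversarial dynamics. arXiv:2604.05606, 2026.
8. Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.
9. A. Othman, T. Sandholm. Profit-charging market makers with bounded loss, vanishing bid/ask spreads, and unlimited market depth. *EC*, 2012.
10. J. Abernethy, R. Frongillo, X. Li, J. Wortman Vaughan. A general volume-parameterized market making framework. *EC*, 2014.
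11. R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
12. A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.*, 2013.
13. O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, March 2019.

## Appendix A: Proofs

### A.1 Two tools for the adversary

**Lemma 2 (locking in a deficit).** *Let a policy have loss $\varepsilon$. Let $\tau\in\{0,\dots,T\}$ be a random time such that the adversary knows whether $\tau=t$ before it allocates in round $t+1$. Then $\mathbb EX^*(\tau)\le\varepsilon T$.*

**Proof.** Modify the adversary to play $\beta_i=\beta p_i$ after round $\tau$. From then on $r_i\in\{0,\gamma\}$, so no deficit decreases. Apply the loss guarantee to the modified adversary. ∎

**Lemma 3 (punishing a mismatch).** *For any distributions $p,u$, the adversary has a response to $p$ with $\langle u,\ell\rangle\ge\gamma\beta\,\mathrm{TV}(p,u)^2/8$.*

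**Proof.** Choose $S$ with $u(S)-p(S)=\Delta=\mathrm{TV}(p,u)$. Put $f_i=\mathbf 1_S(i)-p(S)$ and $x=\beta\Delta/4$. The allocation $\beta_i=p_i(\beta+xf_i)$ is nonnegative and sums to $\beta$. It gives $r_i\le\gamma/(1+xf_i)$ for every $i$. Since $|xf_i|\le1/4$, we get $\ell_i\ge\gamma(xf_i-2x^2)$. Hence $\langle u,\ell\rangle\ge\gamma(x\Delta-2x^2)\ge\gamma\beta\Delta^2/8$. ∎

### A.2 Proof of Proposition 1

Put $D=\varepsilon T$ and $\rho=1/(8L)$.

**The attack.** Label $2^m$ of the shards by $\{0,1\}^m$, and let $\bar u$ be uniform on them. For $w\in[0,1]^m$, let $\pi_w$ be the product distribution with means $w$. The adversary maintains the target
$$u=\tfrac12(\bar u+\pi_w),$$
starting from $w=(\frac12,\dots,\frac12)$. In each round, if $\mathrm{TV}(p,u)\le\rho$, it makes one *update*:

* If some coordinate of $w$ is not in $\{0,1\}$, it moves the first such coordinate by $\pm1/L$ according to a fresh fair coin. This is a *step*.
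* Otherwise it returns $w$ to $(\frac12,\dots,\frac12)$. This is a *reset*.

Whether or not it has updated, it then plays the response of Lemma 3 for the current $u$.

A step moves $u$ by exactly $1/(2L)=4\rho$ in total variation. A reset moves it by $\frac12(1-2^{-m})\ge4\rho$. So $\mathrm{TV}(p,u)>\rho$ whenever the adversary responds, and every round satisfies
$$\langle u,\ell\rangle\ge g:=\frac{\gamma\beta}{512L^2}.$$

**Resets happen quickly.** Let $t_j$ be the number of rounds completed before the $j$-th reset, or $T$ if there is no such reset. Put $t_0=0$. Epoch $j$ consists of rounds $t_{j-1}+1,\dots,t_j$. Let $u^j$ be its last target, or $\bar u$ if it is empty.

Within an epoch, $\langle u,X\rangle$ starts at $\langle\bar u,X(t_{j-1})\rangle$. A step changes it by zero in conditional expectation, because $\pi_w$ is affine in each coordinate of $w$. Each response increases it by at least $g$. The epoch to which a round belongs is determined before that round's coin is tossed. Therefore
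$$\mathbb E\langle u^j,X(t_j)\rangle\ge\mathbb E\langle\bar u,X(t_{j-1})\rangle+g\,\mathbb E[t_j-t_{j-1}].$$
Put $W_j=D-\mathbb E\langle\bar u,X(t_j)\rangle$. By Lemma 2, $W_j\ge0$. Since $u^j$ is the average of $\bar u$ and another distribution, Lemma 2 also bounds the left side above by $\frac12(D-W_j)+\frac12D$. Thus
$$\tfrac12W_j+g\,\mathbb E[t_j-t_{j-1}]\le W_{j-1}.$$
As $W_0=D$, we obtain $W_j\le2^jD$ and then $\mathbb Et_J\le2^JD/g\le T/4$. By Markov's inequality, $J$ resets occur with probability at least $3/4$.

**Resets require many updates.** Sample in advance the $Jm$ coordinate walks used in the first $J$ epochs. After rescaling, each is a simple random walk stopped at distance $L/2$ from its start. By Kolmogorov's maximal inequality, it has length at most $L^2/32$ with probability at most $1/8$. By Markov's inequality, at least half of the walks are longer than this with probability at least $3/4$.

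With probability at least $1/2$, both events hold. There are then at least $JmL^2/64+1$ updates, counting a reset.

**Updates require movement.** Suppose consecutive updates occur in rounds $t<t'$. Then $p(t)$ and $p(t')$ are within $\rho$ of two targets that are at least $4\rho$ apart. So $\mathrm{TV}(p(t),p(t'))\ge2\rho$, which proves (a).

The downloads in rounds $t+1,\dots,t'$ are at least
$$\sum_i\big(\sigma_i(t')-\sigma_i(t)\big)^+\ge\sum_i\big(p_i(t')-p_i(t)\big)^+-\sum_i\big(\sigma_i(t)-p_i(t)\big)\ge2\rho-(s-1).$$
If $s-1\le\rho$, this is at least $\rho$. Hence $\mathbb EM(T)\ge\rho JmL^2/128$, which proves (b). ∎

### A.3 Proofs of Propositions 2 and 4

Here let $m=1+\lfloor\log_2\sqrt{K/2}\rfloor$. Then $3m\ge2m+1>\log_2K$.

**The attack.** The adversary runs $J$ epochs of $m$ phases each, starting in round 1. Phase 1 of an epoch draws a uniformly random set $S_1$ of $2^{m-1}$ shards. Phase $k>1$ draws a uniformly random half $S_k$ of $S_{k-1}$. Every draw is made after the honest nodes have acted in the current round.

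A phase ends as soon as the adversary sees $p(S_k)\ge0.9$, and the next begins immediately. Several phases may end in one round. After the last epoch the adversary plays arbitrarily.

If the current set $S$ has $p(S)<0.9$, the adversary puts all its power on $S$ in proportion to $p$, or anywhere if $p(S)=0$. Every $i\in S$ then has
$$\ell_i\ge\frac{\gamma\beta(1-p(S))}{\gamma p(S)+\beta}\ge\frac{\gamma\beta}{10}.$$
Let $t_j$ be the number of rounds completed before epoch $j$ ends, or $T$ if it never ends, with $t_0=0$. The sets of an epoch are nested, so
$$\text{some shard has }\ell_i(t)\ge\gamma\beta/10\text{ for all }t_{j-1}<t\le t_j.\tag{7}$$

**Cost of an epoch.** We claim that
$$\Pr[t_J<T]\ge0.9\quad\Longrightarrow\quad\mathbb EM(T)\ge\frac{Jm}{10}\ge\frac{J\log_2K}{30}.\tag{8}$$
Fix an epoch. Let $x_k$ be the expected value of $\sigma(S_k)$ at the end of phase $k$, counted as zero if the phase does not end. Under the hypothesis of (8), $x_k\ge0.81$.

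The downloads during a completed phase are at least the increase in $\sigma(S_k)$. When $S_1$ is drawn, the conditional mean of $\sigma(S_1)$ is at most $s2^{m-1}/K\le1/\sqrt2$. When a later $S_k$ is drawn, the conditional mean of $\sigma(S_k)$ is $\sigma(S_{k-1})/2$. The expected downloads in the epoch are therefore at least
$$x_1-\frac1{\sqrt2}+\sum_{k=2}^m\Big(x_k-\frac{x_{k-1}}2\Big)=x_m+\frac12\sum_{k<m}x_k-\frac1{\sqrt2}\ge\frac m{10}.$$
Different phases are charged for disjoint sets of transitions between rounds. Summing over epochs proves (8).

**Proposition 2.** Every deficit is at least $-\beta t_{j-1}$ at time $t_{j-1}$. With $D=\varepsilon T$, (7) and Lemma 2 give
$$\frac{\gamma\beta}{10}\,\mathbb E[t_j-t_{j-1}]\le D+\beta\,\mathbb Et_{j-1}.$$
By induction, $\mathbb Et_j+D/\beta\le(1+10/\gamma)^jD/\beta$. Take $J=\lfloor\log_{1+10/\gamma}(\beta/(10\varepsilon))\rfloor$; there is nothing to prove if $J\le0$. Then $\mathbb Et_J\le T/10$, and Markov's inequality gives the hypothesis of (8). ∎

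**Proposition 4.** By (7), $t_j-t_{j-1}\le10D/(\gamma\beta)$ always. For $J=\lfloor\gamma\beta T/(20D)\rfloor$ we get $t_J\le T/2$, so (8) applies. ∎

### A.4 Proof of the lower bound in Theorem 1

Let $R=\varepsilon^{-1/2}$ and $\kappa=\sqrt{\gamma\beta}/64$. Choose $\varepsilon_0$, depending only on $\gamma$, so that two conditions hold for all $\varepsilon\le\varepsilon_0$. First, $\kappa R\ge2$. Second, the floor in Proposition 2 is at least $c_1\ln(1+R)$ for some $c_1=c_1(\gamma)>0$.

If $\alpha>1/16$, then $F_\alpha(R)\le16\ln(1+R)$, and Proposition 2 gives the bound.

If $\alpha\le1/16$, then $s=1+\alpha$. Put $\Lambda=\min(\kappa R,1/(8\alpha))\ge2$, and let $L$ be the largest even integer not exceeding $\Lambda$. Then $L\ge\Lambda/2$ and $s\le1+1/(8L)$. With $x=\kappa R/\Lambda\ge1$, the integer $J$ of Proposition 1 satisfies
$$J\ge\lfloor\log_2(2x^2)\rfloor\ge\max\big(1,\tfrac12\ln(1+x)\big).$$
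Proposition 1(b) now gives
$$M^*\ge2^{-13}\,\Lambda\ln(1+\kappa R/\Lambda)\,\ln K.$$
If $\Lambda=\kappa R$, then $\Lambda\ln(1+\kappa R/\Lambda)=\kappa R\ln2\ge\kappa F_\alpha(R)\ln2$. Otherwise this quantity equals $\ln(1+8\kappa\alpha R)/(8\alpha)$. That is at least $\kappa F_\alpha(R)$ by concavity, since $8\kappa\le1$. ∎

### A.5 Proof of Theorem 3

Put
$$Q=\big(e(1+\lambda)\big)^K,\qquad\zeta=\frac{3\ln Q+\ln(2/\delta)}n.$$
For large enough $C$, the hypothesis on $n$ gives $\lambda\ge1$ and $\zeta\le\varepsilon/340$. Since $\lambda\ge1$, we also have $\zeta\ge5/\lambda$.

The vector $(\lceil nq_i\rceil)_i$ has positive integer entries with sum at most $n+K$. So $\tilde q$ takes at most $\binom{n+K}K\le Q$ values. The vector $\tilde z$ takes at most $(1+\lambda)^K\le Q$ values. The realized mining distribution $\hat p$ takes at most $\binom{n+K-1}{K-1}\le Q$ values.

**All states are sampled accurately.** Fix $(\tilde q,\tilde z)$ and define $\tilde p$ from it by (3). The shards $I_1,\dots,I_n$ in which the nodes mine are independent, and the average of their laws is $\tilde p$.

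For a possible value $\nu$ of $\hat p$, put $f(i)=\nu_i/\tilde p_i$. By independence and the AM–GM inequality,
$$\mathbb E\prod_kf(I_k)\le\Big(\sum_i\tilde p_if(i)\Big)^n=1.$$
On the event $\hat p=\nu$, the product equals $e^{n\mathrm{KL}(\nu\|\tilde p)}$. Hence $\Pr[\hat p=\nu]\le e^{-n\mathrm{KL}(\nu\|\tilde p)}$. Except with probability $Q^3e^{-n\zeta}=\delta/2$, we therefore have
$$\mathrm{KL}(\hat p\|\tilde p)\le\zeta\quad\text{in every rounded state.}\tag{9}$$

**All transitions are cheap.** Fix $\tilde q,\tilde q'$ and let $Z$ count the slots whose contents differ between them. This is a sum of independent indicators, with mean $\mu\le2n\|\tilde q-\tilde q'\|_1$ by (1). Since $\mathbb Ee^Z\le e^{2\mu}$, we have $\Pr[Z>2\mu+n\zeta]\le e^{-n\zeta}$. Except with probability $Q^2e^{-n\zeta}\le\delta/2$,
$$Z/n\le4\|\tilde q-\tilde q'\|_1+\zeta\quad\text{for every pair }\tilde q,\tilde q'.\tag{10}$$
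Events (9) and (10) depend only on the seeds. Assume both, and fix any sequence of adversarial allocations.

**The engine's hypothesis holds.** The vectors with entries $\lceil nq_i\rceil(1+\tilde z_i)$ and $nq_i(1+z_i)$ differ by at most $\frac43K+n/\lambda=\frac73K$ in $\ell_1$ distance. The second has sum at least $2n/3$. By (2), $\|\tilde p-p\|_1\le7/\lambda$, where $p$ is the engine's output. With (9) and the triangle inequality for $H$,
$$H^2(\hat p,p)\le2\zeta+14/\lambda\le5\zeta.$$

Write $d_i=\sqrt{\hat p_i}-\sqrt{p_i}$ and $g_i=\ell_i+\ell_i^2$. Then
$$p_i=\hat p_i-2\sqrt{p_i}\,d_i-d_i^2,\qquad |g_i|\le2|\ell_i|,\qquad g_i\ge-\tfrac14.$$
Lemma 1, applied to the realized allocation, gives $\sum_i\hat p_ig_i\le0$. Consequently
$$\sum_ip_ig_i\le\sum_i\Big(4\sqrt{p_i}\,|\ell_i||d_i|+\tfrac14d_i^2\Big)\le\tfrac14\sum_ip_i\ell_i^2+17H^2(\hat p,p).$$
So (4) holds in every round with $\xi=85\zeta$. The output $p$ is constant during a batch, and the left side of (4) is convex in $\ell$. Hence (4) also holds for the batch average.

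**Deficit.** By Proposition 3, the complete batches contribute at most
$$6b\ln K+170\zeta T\le\frac{\varepsilon T}4+\frac{\varepsilon T}2$$
to any deficit. An incomplete last batch adds at most $b\le\varepsilon T/16$. Thus $X^*(T)\le\varepsilon T$.

**Downloads.** There are $T'=\lceil T/b\rceil\le50\ln K/\varepsilon$ batches. By (2), $\|\tilde q-q\|_1\le2/\lambda$. By (10), an engine step from $q$ to $q'$ then costs at most $4\|q-q'\|_1+5\zeta$ downloads per node. Proposition 3 yields
$$M(T)\le2000\,F_\alpha(3\varepsilon^{-1/2})\ln K+5\zeta T'\le6002\,F_\alpha(\varepsilon^{-1/2})\ln K.$$
The last step uses the concavity of $F_\alpha$, together with $5\zeta T'\le\ln K$ and $F_\alpha(\varepsilon^{-1/2})\ge\ln2$. ∎
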